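## LOSS OF SMOOTHNESS IN THE GRADIENT METHOD FOR CLOSED UNBOUNDED LINEAR OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Steepest descent in the graph topology of a closed unbounded linear operator (not necessarily densely defined) is studied in norms stronger than the graph norm. In any stronger norm of the Hilbert scale of the operator, the method converges for all smooth initial errors if and only if the range is closed. For closed range, the exact loss of smoothness in uniform error bounds is computed from the spectrum, and so is the worst-case rate whenever such a bound holds. For nonclosed range, convergence is characterized for general pairs of spectral weights.

2020 *Mathematics Subject Classification.* Primary 65J10, 47A05, 47A52.

*Key words and phrases.* Graph topology, steepest descent, unbounded linear operator, Hilbert scale, closed range, Kantorovich estimate, loss of derivatives.

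**1. Introduction.** Lee and Nashed [8], extending work of Locker [9], proved that steepest descent in graph topology converges to a least-squares solution for every closed linear operator with closed range. By the theory for bounded operators [5, 10], it is enough that a least-squares solution exist; rates for this case are given in [4, 13]. The same device underlies Sobolev gradients [11]. The limiting behavior of the search directions is described in [1, 12], and [12, Theorem 6] shows that the asymptotic rate is the same in equivalent spectral norms. For conjugate gradients with unbounded operators, convergence is obtained in [3] in norms no stronger than the one minimized.

The iterates of [8] remain as smooth as the solution and the starting vector. We ask whether they also *converge* with that smoothness, a question for which we know of no earlier treatment. For an unbounded operator, closedness of the range turns out to be exactly the condition needed (Proposition 3.1 and Corollary 4.3). Our two main theorems measure what is lost in each case.

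If the range is closed, Theorem 3.3 decides when a uniform error bound holds between two norms of the Hilbert scale above the graph norm, and then gives the exact rate. The classical Kantorovich estimate is its endpoint case. A uniform bound without loss holds in a stronger norm precisely when the product of the two lowest distinct nonzero singular values is at least $1$.

If the range is not closed, Theorem 4.2 gives a necessary and sufficient condition for convergence. When the spectrum has no large gaps near zero and no source condition is imposed, only the *logarithm* of the initial smoothness weight survives in general. The loss occurs in the simplest examples: when a Gaussian is recovered from its derivative, the iterates converge in $H^s(\mathbb R)$ if and only if $s<6$ (Theorem 4.5).

The following notation is used throughout. Let $M\subset H_1\oplus H_2$ be a closed linear operator between Hilbert spaces. Let $Y$ be $\operatorname{Dom}M$ with the inner product $(x,y):=\langle x,y\rangle+\langle Mx,My\rangle$, and let $M_*$ be the adjoint of $M:Y\to H_2$. As an operator in the closure $H_0$ of its domain, $M$ is densely defined, and its adjoint there is the operator part $S_{M^*}$ of $M^*$. Thus $A:=S_{M^*}M$ is nonnegative and selfadjoint in $H_0$. Put

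$$Y_s:=\operatorname{Dom}A^{s/2},\qquad \|x\|_s:=\|(I+A)^{s/2}x\|\qquad(s\ge1).$$

Then $Y_1=Y$ and $\|\cdot\|_1$ is the graph norm.

Let $X:=Y\ominus\operatorname{Null}M$, and let $B$ be the restriction of $M_*M$ to $X$. Since $(Bx,y)=\langle Mx,My\rangle$, we have $B=A(I+A)^{-1}$ on $X$. Let $\Sigma\subset[0,1]$ be the spectrum of $B$ and $E$ its spectral resolution. The *spectral measure* of $x\in X$ is $\|E(\cdot)x\|_1^2$. The points of $\Sigma':=\Sigma\cap(0,1)$ are the numbers $\sigma^2/(1+\sigma^2)$ with $\sigma>0$ in the spectrum of $A^{1/2}$. Moreover,

$$0\in\Sigma\iff\operatorname{Range}M\text{ is not closed},\qquad 1\in\Sigma\iff M\text{ is unbounded}.$$

Neither $0$ nor $1$ is an eigenvalue, so neither can be isolated in $\Sigma$.

A *weight* is a continuous function $w:(0,1)\to[1,\infty)$. We write $X_w:=\operatorname{Dom}w(B)$ and $|x|_w:=\|w(B)x\|_1$. On $X$, the norm $\|\cdot\|_s$ corresponds to $w(\lambda)=(1-\lambda)^{-(s-1)/2}$. The Fréchet space of smooth vectors is $X_\infty:=X\cap\bigcap_sY_s$.

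We always assume that $Mx=g$ has a least-squares solution. Given $x_0\in Y$, the method of [8] is

$$x_{n+1}=x_n-\alpha_nr_n,\qquad r_n=M_*(Mx_n-g),\qquad \alpha_n=\|r_n\|_1^2/\|Mr_n\|^2,$$

with $x_{n+1}=x_n$ if $r_n=0$. Let $u$ be the least-squares solution with $x_0-u\in X$, and put $e_n:=x_n-u$. Then

$$r_n=Be_n,\qquad e_n=P_n(B)e_0,\qquad P_n(\lambda):=\prod_{k<n}(1-\alpha_k\lambda).$$

Every $e_0\in X$ can occur, and $e_n$ is homogeneous of degree one in $e_0$. We call $e_0$ *nondegenerate* if it is neither zero nor an eigenvector of $B$. In the degenerate case $e_1=0$.

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp h$ means $ch\le f\le Ch$.

**2. Spectral measures of the gradients.** Let $e_0$ be nondegenerate, with spectral measure $\mu$, and let $[a_0,b_0]$ be the convex hull of the support of $\mu$. Put $v_n:=(-1)^nr_n/\|r_n\|_1$, and let $\nu_n$ be the spectral measure of $v_n$. Its mean and standard deviation are

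$$m_n:=(Bv_n,v_n)=1/\alpha_n,\qquad \beta_n:=\|(B-m_n)v_n\|_1 .$$

The iteration reads

$$v_{n+1}=\frac{(B-m_n)v_n}{\beta_n},\qquad d\nu_{n+1}=\frac{(\lambda-m_n)^2}{\beta_n^2}\,d\nu_n,\qquad \|r_{n+1}\|_1=\frac{\beta_n}{m_n}\|r_n\|_1. \tag{2.1}$$

The vectors $v_n,v_{n+1}$ are orthonormal, and the compression of $B$ to their span has the matrix

$$J_n=\begin{pmatrix}m_n&\beta_n\\ \beta_n&m_{n+1}\end{pmatrix}.$$

Parts (i)–(iii) of the next proposition are known. They go back to Akaike [1] in finite dimensions and are given for Hilbert space by Pronzato, Wynn and Zhigljavsky [12].

**PROPOSITION 2.1.** *Let $e_0$ be nondegenerate. Then no $r_n$ vanishes, and the following hold.*

(i) $0<\beta_0\le\beta_1\le\dots\le\frac12$, *and* $m_n(1-m_n)\ge\beta_0^2$.

(ii) *The ratio $\|Me_{n+1}\|/\|Me_n\|$ is nondecreasing, and $\|Me_1\|^2=\|Me_0\|^2-\|r_0\|_1^2/m_0$.*

(iii) *For some $p\in(0,1)$, the measures $\nu_{2n}$ converge weakly to the measure with masses $p,1-p$ at $a_0,b_0$, and the measures $\nu_{2n+1}$ to that with masses $1-p,p$.*

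(iv) *The limit $\rho:=\lim\|r_n\|_1^{1/n}$ exists, $\rho\le1$, and $\rho<1$ if $a_0>0$. If $b_0=1$, then $|P_n(1)|^{1/n}\to\rho$.*

(v) *If $0<\delta\le\beta_0^2/2$ and $0\le d\le\delta$, then $P_n(d)$ and $P_n(1-d)/P_n(1)$ both lie between $e^{-nd/\delta}$ and $e^{-nd}$.*

PROOF. We have $\beta_0>0$ and $\beta_n=(v_n,(B-m_{n+1})v_{n+1})\le\beta_{n+1}$, so the iteration never stops. Since $B^2\le B$, also $\beta_n^2\le m_n(1-m_n)$. This gives (i).

From $r_n\perp r_{n+1}$ we obtain

$$\langle Me_n,Me_{n+2}\rangle=(e_n,r_{n+2})=(e_n,r_{n+1})=(e_{n+1},r_{n+1})=\|Me_{n+1}\|^2.$$

The Schwarz inequality gives the monotonicity in (ii). The formula for $\|Me_1\|^2$ follows by expansion.

Part (iii) is [12, Theorem 4]. That theorem asserts this conclusion for the recursion (2.1) of measures, starting from any probability measure whose support has convex hull $[m,m']$ with $0<m<m'<\infty$. The recursion commutes with translations, so $a_0=0$ is allowed.

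By (iii), $m_{2n}$, $m_{2n+1}$ and $\beta_n$ have limits $m_e$, $m_o$ and $\beta$, with

$$\beta^2=(m_e-a_0)(m_o-a_0)=(b_0-m_e)(b_0-m_o).$$

Now (iv) follows from (2.1), with $\rho^2=\beta^2/(m_em_o)$.

The two quantities in (v) are $\prod_{k<n}(1-d/m_k)$ and $\prod_{k<n}(1-d/(1-m_k))$. By (i), the denominators lie in $[2\delta,1]$. It remains to use $e^{-2y}\le1-y\le e^{-y}$ for $0\le y\le\frac12$. $\square$

Both of our lower bounds rest on the next result. It bounds the time that a small high-frequency component needs to become a fixed fraction of the gradient.

**PROPOSITION 2.2.** *Let $0\le a\le L<K\le1$ and $h>0$, with $L':=L+2h<K$. Suppose that $\nu_0$ is carried by $[a,L]\cup[K,1]$ and that $\varepsilon:=\nu_0([K,1])\in(0,1)$. Then for some $n\ge0$,*

$$\nu_n([K,1])>h\quad\text{and}\quad Q^{n-1}\le\frac1{2\beta_0\sqrt\varepsilon},\qquad\text{where }Q:=\frac{2K-L'-a}{L'-a}>1.$$

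PROOF. Put $\varepsilon_j:=\nu_j([K,1])$, and suppose that $\varepsilon_j,\varepsilon_{j+1}\le h$. A unit vector $y$ in the span of $v_j,v_{j+1}$ has $\|E([K,1])y\|_1^2\le2h$. Hence $a\le(By,y)\le L'$, that is, $a\le J_j\le L'$. It follows that

$$(L'-m_j)(L'-m_{j+1})\ge\beta_j^2,\qquad 2\beta_j\le L'-a,$$

where both factors on the left are positive. For $\lambda\ge K$ the Schwarz inequality gives

$$(\lambda-m_j)(\lambda-m_{j+1})\ge(K-L'+\beta_j)^2\ge Q^2\beta_j^2 .$$

By (2.1), $\sqrt{\varepsilon_{j+2}}\ge Q^2(\beta_j/\beta_{j+1})\sqrt{\varepsilon_j}$.

If $\varepsilon_j\le h$ for all $j<2k$, we multiply these inequalities over even $j$ and use Proposition 2.1(i) to obtain

$$1\ge\sqrt{\varepsilon_{2k}}\ge2\beta_0Q^{2k}\sqrt\varepsilon .$$

So there is a first $n$ with $\varepsilon_n>h$, and the last inequality holds with $k=\lfloor n/2\rfloor$. $\square$

**3. Operators with closed range.** We begin with a single sequence of iterates. The hypothesis $a_0>0$ below is automatic when $\operatorname{Range}M$ is closed.

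**PROPOSITION 3.1.** *Let $\psi$ be a weight that is bounded near $0$, and let $e_0\in X_\psi$ be nondegenerate with $a_0>0$. Then $\lim|e_n|_\psi^{1/n}=\rho<1$. In particular, if $\operatorname{Range}M$ is closed and $e_0\in X\cap Y_s$, then $\|e_n\|_s\to0$.*

PROOF. Since $\|r_n\|_1\le\|e_n\|_1\le\|r_n\|_1/a_0$, we have $\|e_n\|_1^{1/n}\to\rho$. If $b_0<1$, then $\psi$ is bounded on the support of $\mu$, and we are done. If $b_0=1$, we split the spectrum at $1-\delta$ and use Proposition 2.1(v) to get

$$\|e_n\|_1\le|e_n|_\psi\le C\|e_n\|_1+|P_n(1)|\,|e_0|_\psi. \tag{3.1}$$

Proposition 2.1(iv) completes the proof. $\square$

This convergence need not be uniform in $e_0$. For the rest of the section, let $M$ be unbounded with closed range, and put $a:=\min\Sigma\in(0,1)$ and $\kappa:=(1-a)/(1+a)$. The Kantorovich estimate $\|Me_{n+1}\|\le\kappa\|Me_n\|$ (see [6]) gives

$$\|e_n\|_1\le a^{-1/2}\kappa^n\|e_0\|_1. \tag{3.2}$$

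For $0\le\theta\le1$ define

$$\Phi(\lambda):=\frac{(2-a-\lambda)^\theta(\lambda-a)^{1-\theta}}{a+\lambda},\qquad R=R(\theta):=\sup\{\Phi(\lambda)\mid\lambda\in\Sigma,\ \lambda>a\}.$$

Then $R\ge\Phi(1)=\kappa$ and $R(0)=\kappa$.

Two steps of the method multiply $P_j(1)$ and $\|r_j\|_1$ by

$$G_j:=\frac{(1-m_j)(1-m_{j+1})}{m_jm_{j+1}}\qquad\text{and}\qquad D_j:=\frac{\beta_j\beta_{j+1}}{m_jm_{j+1}},$$

respectively. Both numbers lie in $(0,a^{-2}]$. Put $\Delta_j:=\beta_{j+1}^2-\beta_j^2$, so that $\Delta_j\ge0$ and $\sum\Delta_j\le\frac14$.

**PROPOSITION 3.2.** *Let $0<\theta\le1$ and $R\le1$. There is a constant $C$, depending only on $\Sigma$ and $\theta$, such that for all nondegenerate $e_0$ and all $j$,*

$$G_j^\theta D_j^{1-\theta}\le R^2+C\Delta_j. \tag{3.3}$$

PROOF. Let $\xi_1<\xi_2$ be the eigenvalues of $J_j$; they lie in $[a,1]$. Put $T:=m_j+m_{j+1}=\xi_1+\xi_2$ and $\Pi:=m_jm_{j+1}\le T^2/4$. Then

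$$G_j=1+(1-T)/\Pi,\qquad \beta_j^2=\Pi-\xi_1\xi_2 .$$

Suppose first that $\theta=1$, and let $a':=\inf(\Sigma\setminus\{a\})$. Then $R=(2-a-a')/(a+a')$, so $a+a'\ge1$. The vectors $E(\{a\})v_j$ and $E(\{a\})v_{j+1}$ are linearly dependent. Hence $E(\{a\})$ annihilates some unit vector in the span of $v_j,v_{j+1}$, and $\xi_2\ge a'$. Thus $2\ge T\ge a+a'\ge1$, and

$$G_j\le1+4(1-T)/T^2=(2/T-1)^2\le R^2.$$

Now let $0<\theta<1$. We first show, by the argument of the Kato–Temple inequality [7], that

$$\Phi(\xi_2)\le R+C\Delta_j. \tag{3.4}$$

The vector $Bv_j$ lies in the span of $v_j,v_{j+1}$, and the component of $Bv_{j+1}$ orthogonal to this span has squared norm $\Delta_j$. So a unit eigenvector $y$ of the compression, belonging to $\xi_2$, satisfies $(By,y)=\xi_2$ and $\|(B-\xi_2)y\|_1^2\le\Delta_j$.

Assume that $\Phi(\xi_2)>R$. Since $\Phi(a)=0$ and $\Phi(1)\le R$, the point $\xi_2$ lies in a component $(l,l')\subset(a,1)$ of the set $\{\Phi>R\}$, and $\Phi(l)=\Phi(l')=R$. This interval does not meet $\Sigma$. Therefore

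$$0\le((B-l)(B-l')y,y)\le\Delta_j-(\xi_2-l)(l'-\xi_2).$$

The derivative $\Phi''$ is bounded on the compact set $\{\Phi\ge R\}\subset(a,1]$. The error formula for linear interpolation gives $\Phi(\xi_2)-R\le C(\xi_2-l)(l'-\xi_2)$, and (3.4) follows.

Next consider

$$f(x):=(1+(1-T)x)^\theta(1-\xi_1\xi_2x)^{1-\theta}\qquad(0\le x\le1/\Pi).$$

Both affine factors are positive on this interval, so $f$ is concave, and $f(0)=1$. Since $\xi_1\ge a$, (3.4) gives

$$f(4/T^2)=\left[\frac{(2-\xi_1-\xi_2)^\theta(\xi_2-\xi_1)^{1-\theta}}{\xi_1+\xi_2}\right]^2\le\Phi(\xi_2)^2\le R^2+C\Delta_j .$$

Put $\tau:=T^2/(4\Pi)\in[1,a^{-2}]$. Concavity and the hypothesis $R\le1$ yield

$$f(1/\Pi)\le1+\tau\,(f(4/T^2)-1)\le R^2+C\Delta_j .$$

Finally, $G_j^\theta D_j^{1-\theta}=f(1/\Pi)(\beta_{j+1}/\beta_j)^{1-\theta}$. Choose $\eta>0$ with $a^{-2}\eta^{1-\theta}\le R^2$. If $\beta_j\ge\eta$, then $\beta_{j+1}/\beta_j\le1+\Delta_j/\eta^2$, and (3.3) follows. If $\beta_j<\eta$, then $D_j\le a^{-2}\eta$, and the left side of (3.3) is at most $R^2$. $\square$

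We can now extend the Kantorovich estimate to the scale $Y_s$.

**THEOREM 3.3.** *Let $M$ be a closed unbounded linear operator with closed range. Let $1\le s\le t$, $t>1$, and put*

$$\theta:=\frac{s-1}{t-1},\qquad \Gamma_n:=\sup\{\|e_n\|_s\mid e_0\in X\cap Y_t,\ \|e_0\|_t\le1\}.$$

[I] *If $R(\theta)\le1$, then $\Gamma_n\le C\,R(\theta)^n$ for all $n$.*

[II] *In every case, $\limsup\Gamma_n^{1/n}\ge R(\theta)$.*

PROOF. [I] The case $\theta=0$ is (3.2). Let $\theta>0$, and let $e_0$ be nondegenerate with $\|e_0\|_t\le1$. Choose $\eta\in(0,1)$ with $(\eta/a)^\theta a^{-2}\le R^2$, and put $G_j':=\max(G_j,\eta/a)$. Then (3.3) remains true with $G_j'$ in place of $G_j$. For $1-\eta\le\lambda\le1$ we have

$$|(1-\lambda/m_j)(1-\lambda/m_{j+1})|\le G_j' .$$

Indeed, if $\lambda\ge\max(m_j,m_{j+1})$, the left side is at most $G_j$. Otherwise one factor has modulus at most $\eta$ and the other at most $1/a$.

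With $F:=E([1-\eta,1])$ it follows that

$$\|Fe_{2k}\|_t\le\prod_{i<k}G_{2i}',\qquad \|Fe_{2k}\|_1\le a^{-1}\|r_{2k}\|_1\le a^{-1}\prod_{i<k}D_{2i}.$$

Hölder's inequality $\|x\|_s\le\|x\|_t^\theta\|x\|_1^{1-\theta}$ and the bound $\sum\Delta_j\le\frac14$ give

$$\|Fe_{2k}\|_s\le a^{-1}\prod_{i<k}(R^2+C\Delta_{2i})\le CR^{2k}.$$

By (3.2), $\|(I-F)e_{2k}\|_s\le C\kappa^{2k}\le CR^{2k}$. One further step multiplies $\|\cdot\|_s$ by at most $1/a$. This proves [I].

[II] Since $1$ is a limit point of $\Sigma'$, it suffices to prove $\limsup\Gamma_n^{1/n}\ge\Phi(\lambda)$ for each $\lambda\in\Sigma\cap(a,1)$. Take $h>0$ with $a+h<\lambda-h$ and $\lambda+3h<1-h$. Let $z\in X$ be a unit vector with half of its spectral mass in $[a,a+h]$ and half in $[\lambda-h,\lambda+h]$.

Let $d$ tend to $0$ through values with $1-d\in\Sigma'$ and $2d\le h$. Choose a unit vector $y$ with spectral measure in $[1-2d,1-d/2]$, and put

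$$\varepsilon:=d^{\,t-1},\qquad r_0:=\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,y,\qquad e_0:=B^{-1}r_0 .$$

As $d\to0$, the norm $\|e_0\|_t$ stays bounded and $\beta_0$ has a positive limit. By Proposition 2.1(ii), $\|Me_1\|/\|Me_0\|$ tends to

$$\rho_h:=\left(1-\frac1{(Bz,z)(B^{-1}z,z)}\right)^{1/2}.$$

Apply Proposition 2.2 with $L=\lambda+h$ and $K=1-h$. It gives $n=n(d)$ with $\nu_n([K,1])>h$ and $Q^n\le C\varepsilon^{-1/2}$. By (2.1), $h<\beta_0^{-2n}\varepsilon$, so $n\to\infty$ as $d\to0$. The mass of $\nu_n$ in $[K,1]$ lies in $[1-2d,1]$. Hence

$$\|e_n\|_s\ge\|r_n\|_s\ge(2d)^{-(s-1)/2}\sqrt h\,\|r_n\|_1\ge c\,Q^{\theta n}\|r_n\|_1 .$$

Since $\|Me_0\|\ge\|r_0\|_1=1$, Proposition 2.1(ii) gives

$$\|r_n\|_1\ge\sqrt a\,\|Me_n\|\ge\sqrt a\,(\rho_h-o(1))^n.$$

Thus $\limsup\Gamma_n^{1/n}\ge Q^\theta\rho_h$. As $h\to0$, we have $Q\to(2-a-\lambda)/(\lambda-a)$ and $\rho_h\to(\lambda-a)/(\lambda+a)$, so $Q^\theta\rho_h\to\Phi(\lambda)$. $\square$

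Let $\sigma_1$ be the least positive point of the spectrum of $A^{1/2}$, and let $\sigma_2$ be the infimum of the points of that spectrum above $\sigma_1$. Put

$$\theta_M:=\inf\left\{\log\frac{\lambda+a}{\lambda-a}\Big/\log\frac{2-a-\lambda}{\lambda-a}\ \Big|\ \lambda\in\Sigma,\ a<\lambda<1-a\right\},$$

with $\theta_M:=1$ if there is no such $\lambda$.

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.3:*

(i) *$\{\Gamma_n\}$ is bounded if and only if $\theta\le\theta_M$. Otherwise it grows exponentially along a subsequence.*

(ii) *For $s=t>1$, $\{\Gamma_n\}$ is bounded if and only if $\sigma_1\sigma_2\ge1$.*

(iii) *$\Gamma_n=O(\kappa^n)$ if and only if $\theta\le a/(1+a)$.*

PROOF. The inequality $\Phi(\lambda)\le1$ is automatic for $\lambda\ge1-a$. Solving it for $\theta$ when $\lambda<1-a$ gives (i).

For (ii), $R(1)\le1$ means $\sigma_1^2/(1+\sigma_1^2)+\sigma_2^2/(1+\sigma_2^2)\ge1$, which is equivalent to $\sigma_1\sigma_2\ge1$.

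For (iii), $\Phi'(\lambda)$ has the sign of $a(2-a-\lambda)-\theta(1-a)(\lambda+a)$. This function decreases in $\lambda$ and equals $(1-a)(a-\theta(1+a))$ at $\lambda=1$. If $\theta\le a/(1+a)$, then $\Phi$ increases and $R=\kappa$. Otherwise $\Phi>\kappa$ just to the left of $1$, where $\Sigma$ has points. $\square$

REMARKS. (i) Let $Mx=x'$ in $L_2$ of a circle of length $\ell$, with the nondense domain consisting of the $H^1$ functions of mean zero. The norms $\|\cdot\|_s$ are the usual Sobolev norms. For $s>1$, a uniform bound $\|e_n\|_s\le C\|e_0\|_s$ holds if and only if $\ell\le2\sqrt2\,\pi$. For $\ell=4\pi$ we have $\Sigma'=\{\frac15,\frac12,\frac9{13},\frac45,\dots\}$ and

$$\theta_M=\frac{\log(7/3)}{\log(13/3)}\approx0.578 .$$

(ii) When $R(\theta)>1$, Theorem 3.3 gives only a lower bound for the rate of growth.

**4. Operators with nonclosed range.** In this section $M$ is unbounded and its range is not closed, so that $\Sigma'$ accumulates at both $0$ and $1$. The initial error is measured with a weight $w$ and the later errors with a weight $\psi$. We assume that

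$$\psi\le Cw\quad\text{and}\quad\psi\text{ is bounded near }0. \tag{4.1}$$

Growth of $w$ near $1$ expresses smoothness, and growth near $0$ expresses a source condition. Put

$$\omega(\tau):=\sup_{\lambda\in\Sigma'}\frac{\lambda e^{-\tau\lambda}}{w(\lambda)}\qquad(\tau\ge0).$$

This function is nonincreasing, with values in $(0,1]$. Since $\Sigma'$ accumulates at $0$,

$$e^{\eta\tau}\omega(\tau)\to\infty\quad(\tau\to\infty)\qquad\text{for every }\eta>0. \tag{4.2}$$

Let $\mathcal D$ be the set of nondegenerate vectors whose spectral measures have compact support in $(0,1)$. It is dense in $X_w$ and in $X_\infty$: truncate spectrally and, if necessary, add small components with disjoint spectral supports. The nondegenerate vectors form an open subset of $X_w$. On this set each $\alpha_k$, and hence each $|e_n|_\psi$, is a continuous function of $e_0$.

**PROPOSITION 4.1.** *Let $z\in\mathcal D$ and $\varepsilon>0$. There are $c_1,c_2>0$ with the following property. For each $\xi\in\Sigma'$ close enough to $1$, there exist $e_0\in\mathcal D$ with $|e_0-z|_w\le\varepsilon$ and an index $n\le c_1(1+\log w(\xi))$ such that*

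$$|e_n|_\psi\ge c_2\,\psi(\xi)\,\omega(c_1\log w(\xi)).$$

PROOF. After decreasing $\varepsilon$, we can fix $\delta>0$ so that every $e_0$ with $\|e_0-z\|_1\le\varepsilon$ is nondegenerate with $\beta_0^2\ge2\delta$, and so that the spectral measure of $z$ lies in $[2\delta,1-4\delta]$.

Let $\xi>1-\delta$. Let $\zeta\in\Sigma\cap(0,\delta/2]$ be a point to be chosen later. Take unit vectors $y',y\in X$ with spectral measures in compact neighborhoods of $\zeta,\xi$ in $(0,1)$. We take the first neighborhood so small that $\zeta/2\le\lambda\le2\zeta$ and $w\le2w(\zeta)$ on it. We take the second so small that $\lambda\ge1-\delta$, $w\le2w(\xi)$ and $\psi\ge\psi(\xi)/2$ on it. Put

$$e_0:=z+\frac{\varepsilon}{4w(\zeta)}\,y'+\frac{\varepsilon}{4w(\xi)}\,y .$$

Then $e_0\in\mathcal D$ and $|e_0-z|_w\le\varepsilon$. All constants below are independent of $\zeta$ and $\xi$.

We have $\nu_0([1-\delta,1])\ge c\,w(\xi)^{-2}$. Proposition 2.2, with $a=0$, $L=1-4\delta$, $K=1-\delta$ and $h=\delta$, gives an index $n\le C_0(1+\log w(\xi))$ with $\nu_n([1-\delta,1])>\delta$. Hence

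$$|e_n|_\psi\ge|r_n|_\psi\ge\tfrac12\sqrt\delta\,\psi(\xi)\,\|r_n\|_1 .$$

Put $c_1:=2C_0/\delta$ and $\tau:=c_1\log w(\xi)$. Proposition 2.1(v), applied to the component $y'$, gives

$$\|r_n\|_1\ge\frac\zeta2\,e^{-2n\zeta/\delta}\frac{\varepsilon}{4w(\zeta)}\ge c\,\frac{\zeta e^{-\tau\zeta}}{w(\zeta)}.$$

It remains to choose $\zeta$. Fix $\zeta_0\in\Sigma\cap(0,\delta/2]$. In the supremum defining $\omega(\tau)$, each term with $\lambda>\delta/2$ is at most $e^{-\tau\zeta_0}$, which is a fixed multiple of the term with $\lambda=\zeta_0$. So some $\zeta\in\Sigma\cap(0,\delta/2]$ satisfies $\zeta e^{-\tau\zeta}/w(\zeta)\ge c\,\omega(\tau)$. $\square$

The obstruction just found is the only one.

**THEOREM 4.2.** *Let $M$ be a closed unbounded linear operator with nonclosed range, and let the weights $w,\psi$ satisfy* (4.1). *Consider the condition*

$$(*)\qquad \sup_{\lambda\in\Sigma'}\ \psi(\lambda)\,\omega(b\log w(\lambda))<\infty\quad\text{for some }b>0 .$$

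[I] *If $(*)$ holds, then $|e_n|_\psi\to0$ for every $e_0\in X_w$.*

[II] *If $(*)$ fails, then $\sup_n|e_n|_\psi=\infty$ for all $e_0$ in a dense $G_\delta$ subset of $X_w$.*

PROOF. [I] By Proposition 3.1 we may assume that $e_0$ is nondegenerate and $a_0=0$. Put $\delta:=\beta_0^2/2$. By Proposition 2.1(iii), $\nu_n([0,\delta])\ge c$ for large $n$. Part (v) of the same proposition then gives

$$\|r_n\|_1^2\le C\int\lambda^2e^{-2n\lambda}\,d\mu .$$

On $\Sigma'$ the functions $\lambda e^{-n\lambda}/\omega(n)$ are bounded by $w$, and they tend to zero pointwise by (4.2). Dominated convergence yields

$$\|r_n\|_1=o(\omega(n)). \tag{4.3}$$

In particular,

$$\|e_n\|_1^2\le\int e^{-2n\lambda}\,d\mu+\delta^{-2}\|r_n\|_1^2\to0 .$$

This settles the case $b_0<1$. It also shows that $|E([0,1-\delta])e_n|_\psi\to0$.

Let $b_0=1$. Divide $\Sigma\cap(1-\delta,1)$ into the set $U_n$ where $b\log w\le n$ and its complement $V_n$. On $U_n$, condition $(*)$ gives $\psi\le C/\omega(n)$. By (4.3),

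$$|E(U_n)e_n|_\psi\le C\|r_n\|_1/\omega(n)\to0 .$$

By (4.2), $\omega(\tau)\ge c\,e^{-\tau/(2b)}$. On $V_n$, condition $(*)$ therefore gives $\psi\le Cw^{1/2}\le Ce^{-n/(2b)}w$. By Proposition 2.1(iv) and (v),

$$|E(V_n)e_n|_\psi\le C\,|P_n(1)|\,e^{-n/(2b)}\,|e_0|_w\to0 .$$

[II] Let $O_N$ be the open set of nondegenerate $e_0\in X_w$ with $\sup_n|e_n|_\psi>N$. The function in $(*)$ is bounded on each set $\Sigma'\cap(0,1-\eta]$. So, for every $b$, it is unbounded as $\lambda\to1$. Taking $b=c_1$ in Proposition 4.1 shows that $O_N$ is dense. Baire's theorem now applies to $\bigcap_NO_N$. $\square$

**COROLLARY 4.3.** *Let $M$ be as in Theorem* 4.2, *and let $\Lambda_n\ge1$ satisfy $\log\Lambda_n=o(n)$. For all $e_0$ in a dense $G_\delta$ subset of $X_\infty$,*

$$\limsup_{n\to\infty}\|e_n\|_s/\Lambda_n=\infty\qquad\text{for every }s>1 .$$

*Consequently, for any closed linear operator and any $s>1$, the convergence $\|e_n\|_s\to0$ holds for all $e_0\in X_\infty$ if and only if the operator is bounded or has closed range.*

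PROOF. Let $t\ge s>1$ and $\theta:=(s-1)/(t-1)$. Apply Proposition 4.1 with $w=(1-\lambda)^{-(t-1)/2}$ and $\psi=w^\theta$. By (4.2) it gives $\|e_n\|_s\ge c\,w(\xi)^{\theta/2}$, while the bound on $n$ gives $\Lambda_n\le Cw(\xi)^{\theta/4}$. The quotient tends to infinity as $\xi\to1$.

Since $t$ is arbitrarily large, the open set of nondegenerate $e_0\in X_\infty$ with $\sup_n\|e_n\|_s/\Lambda_n>N$ is dense in $X_\infty$. Intersect these sets over $N=1,2,\dots$ and $s=1+1/k$, $k=1,2,\dots$.

For the last assertion, the case of closed range is Proposition 3.1. If $M$ is bounded, all the norms $\|\cdot\|_s$ are equivalent, and the first part of the proof of Theorem 4.2 gives $\|e_n\|_1\to0$. $\square$

The restriction on $\Lambda_n$ cannot be dropped. By (3.1) and Proposition 2.1(iv), $\|e_n\|_s\le e^{o(n)}$ for each $e_0\in X\cap Y_s$.

Say that $\Sigma$ has *no large gaps near zero* if, for some fixed $C$, it meets $[\lambda,C\lambda]$ for all small $\lambda>0$.

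**COROLLARY 4.4.** *Let $M,w,\psi$ be as in Theorem* 4.2.

(i) *The inequality $\psi\le C(1+\log w)$ on $\Sigma'$ implies $(*)$. It is equivalent to $(*)$ if $w$ is bounded near $0$ and $\Sigma$ has no large gaps near zero.*

(ii) *Let $q,\gamma>0$. If $e_0\in X\cap\operatorname{Dom}\exp(qA^{\gamma/2})$, then $\|e_n\|_{1+\gamma}\to0$. If $\Sigma$ has no large gaps near zero, then for each $s>1+\gamma$ some such $e_0$ gives $\sup_n\|e_n\|_s=\infty$.*

PROOF. Always $\omega(\tau)\le C/(1+\tau)$. Under the additional hypotheses in (i), the reverse estimate follows by taking $\lambda\asymp1/\tau$ for large $\tau$. This proves (i).

For (ii), put $\sigma:=(\lambda/(1-\lambda))^{1/2}$. Apply (i) and Theorem 4.2, with $w=\exp(q\sigma^\gamma/2)$ for the first assertion and $w=\exp(q\sigma^\gamma)$ for the second. $\square$

The residual of the ordinary normal equation is $S_{M^*}(Mx_n-g)=Ae_n$. It therefore tends to zero when $e_0$ is an analytic vector of $A^{1/2}$ (the case $\gamma=1$). If $\Sigma$ has no large gaps near zero, it can be unbounded in each Gevrey class with $\gamma<1$.

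Divergence does not require specially constructed data.

**THEOREM 4.5.** *Let $Mx=x'$ in $L_2(\mathbb R)$, with domain $H^1(\mathbb R)$. Let $u(t)=e^{-t^2/2}$, $g=u'$ and $x_0=0$. Then, as $n\to\infty$,*

$$\|x_n-u\|_{H^s}\asymp n^{-1/4}+n^{(s-6)/4}\qquad(s\ge1),$$

*and $|x_n^{(k)}(0)-u^{(k)}(0)|\asymp n^{(k-6)/4}$ for every even $k\ge6$.*

PROOF. Here $Y_s=H^s(\mathbb R)$, $a_0=0$ and $b_0=1$. The Fourier transform of the error is

$$\hat e_n(\xi)=-P_n(\lambda)e^{-\xi^2/2},\qquad \lambda=\xi^2/(1+\xi^2).$$

Put $\delta:=\beta_0^2/2\le\frac18$. Split $e_n$ and $r_n$ into a low part ($\lambda\le\delta$), a high part ($\lambda\ge1-\delta$) and a middle part.

By Proposition 2.1(v), the low part of $e_n$ has norm $\asymp n^{-1/4}$ in every $H^s$, and the low part of $r_n$ has norm $\asymp n^{-5/4}$. By Proposition 2.1(iii), both $r_n$ and its high part then have graph norm $\asymp n^{-5/4}$. So the high part of $e_n$ has graph norm $\asymp n^{-5/4}$, and the middle part of $e_n$ is $O(n^{-5/4})$ in every $H^s$.

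The high part is supported in $|\xi|\ge\xi_*:=(1/\delta-1)^{1/2}>1$. For $\xi\ge\xi_*$ put $d:=1/(1+\xi^2)$. Then $|\hat e_n|=|P_n(1)|e^{-F_n}$, where

$$F_n(\xi):=\frac{\xi^2}2-\sum_{j<n}\log\Big(1-\frac d{1-m_j}\Big).$$

Since $\delta\le1-m_j-d\le1$ and $d$ is a convex function of $\xi\ge\xi_*$, differentiation gives

$$F_n'=\xi\Big(1-2d^2\sum_{j<n}\frac1{1-m_j-d}\Big),\qquad 1\le F_n''\le1+Cn\xi^{-4}.$$

For large $n$, therefore, $F_n$ attains its minimum at a point $\xi_n\asymp n^{1/4}$. The difference $F_n(\xi)-F_n(\xi_n)$ is at least $(\xi-\xi_n)^2/2$ for all $\xi\ge\xi_*$, and at most $C$ for $|\xi-\xi_n|\le1$. Hence

$$\int_{\xi_*}^\infty\xi^k|\hat e_n|^p\,d\xi\asymp n^{k/4}|\hat e_n(\xi_n)|^p\qquad(k\ge0,\ p=1,2). \tag{4.4}$$

Taking $k=p=2$ and comparing with the graph norm found above, we get $|\hat e_n(\xi_n)|\asymp n^{-3/2}$. Taking $k=2s$ and $p=2$, we find that the high part of $e_n$ has $H^s$ norm $\asymp n^{(s-6)/4}$. This proves the first assertion.

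For $|\xi|\ge\xi_*$ the function $\hat e_n$ has constant sign. By (4.4) with $p=1$, the high part contributes a term of size $\asymp n^{(k-6)/4}$ to $e_n^{(k)}(0)$ when $k$ is even. The other two parts contribute $O(n^{-1/4})$. $\square$

A bound on the step length restores the smoothness, and the admissible bound can be found exactly.

**PROPOSITION 4.6.** *Let $\bar\alpha\ge1$, and replace the step $\alpha_n$ by $\min(\alpha_n,\bar\alpha)$.*

(i) *If $\bar\alpha\le2$, then $|e_n|_w$ decreases to zero for every closed $M$, every weight $w$ and every $e_0\in X_w$.*

(ii) *If $\bar\alpha>2$ and $M$ is unbounded with nonclosed range, then for some $e_0\in X_\infty$ the sequence $\|e_n\|_s$ is unbounded for every $s>1$.*

PROOF. In case (i) every step $\alpha$ lies in $[1,2]$. Then $|1-\alpha\lambda|\le\max(1-\lambda,2\lambda-1)<1$ on $(0,1)$, and dominated convergence applies.

In case (ii), consider the nondegenerate $e_0\in X_\infty$ with $\frac14-\beta_0^2<(\frac12-1/\bar\alpha)^2$. They form an open set. It is nonempty, because $\nu_0$ can have half of its mass near $0$ and half near $1$. On this set Proposition 2.1(i) gives $m_n>1/\bar\alpha$ for all $n$, so no step is altered. Now apply Corollary 4.3. $\square$

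REMARK. When $a_0=0$ and $b_0=1$, Proposition 2.1(iii) shows that the harmonic mean of two consecutive steps tends to $2$, the stability limit for a constant step. For matrices, the relation between steepest descent and this limit is discussed in [2]. In graph topology the top of the spectrum, $\lambda=1$, represents infinite frequency. The exact line search keeps a fixed fraction of the gradient near that point, while a nonclosed range prevents the gradient from decaying geometrically. The two effects together produce the divergence.
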